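# THE AFFINE NEIGHBOR RULES FOR WHICH MIXED VARIABLE PATTERN SEARCH CONVERGES ON TAME PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mixed variable pattern search the user defines the discrete neighbors of a point, and these often alter the continuous variables too. The convergence theory needs such neighbors to fall on the mesh. We drop this requirement for neighbors given by finitely many affine maps, possibly singular or changing the number of variables, and determine exactly which linear parts are then admissible. Call them *rigid* if, for each subspace, the cycles of moves that map it onto itself preserve a common Euclidean norm on it. Suppose that the linear parts are rigid and that the objective is tame (for example, semialgebraic) and continuously differentiable, with a compact level set. Then every run has a limit point that is stationary in the continuous variables. If the linear parts are not rigid, this fails for some run on some such problem, in which they act on three blocks of variables with suitable offsets and discrete values. The same technique shows that the Nelder–Mead simplex diameter tends to zero, in every dimension, for tame strictly convex functions with bounded level sets.

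**Key words.** pattern search, mixed variable programming, simple decrease, o-minimal structure, matrix semigroup

**AMS subject classifications.** 90C56, 90C11, 65K05, 03C64

## 1. Introduction

Torczon [18] explained why a pattern search may accept any decrease in the objective, however small. While the mesh size $\Delta_k$ stays away from zero, the iterates lie in a bounded part of one lattice. Hence

$$\liminf_{k\to\infty}\Delta_k=0, \tag{1.1}$$

and the optimality conditions follow. Audet and Dennis [4] carried this argument over to problems with categorical variables. Their generalized mixed variable pattern search (GMVP) also polls a set of neighbors $\mathcal N(x)$ chosen by the user. They point out that a change of category often calls for a change in the continuous variables.

The lattice argument, however, needs every accepted neighbor to be a mesh point. This is implicit in [4] and explicit in [1]. It excludes ordinary design operations such as turning a part, halving a layer, or rescaling a thickness when a material is replaced. The convergence results known to us avoid the difficulty by keeping trial points on a mesh [1], [6], by requiring sufficient decrease [16], or by excluding balls around previously evaluated points [5], [12]. Audet [3] shows that, even for continuous variables, the rationality requirements on the mesh cannot be dropped in general.

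Our purpose is to decide which neighbors the algorithm tolerates when none of these devices is applied to them. We consider finitely many affine maps and call the collection of their linear parts a *rule*. The matrices need not commute, be invertible, or be square. The objective is assumed to be *tame*, that is, definable in an o-minimal structure (section 2.3). The answer is the rigidity condition of Definition 2.2, and Theorem 4.9 proves both directions.

- If the rule is rigid, then (1.1) holds for every run and every tame objective with a compact level set, whatever the offsets and the starting point. If the objective is also continuously differentiable and the neighbor sets are continuous, then the basic mixed variable optimality conditions of [4] hold at a limit point.
- If the rule is not rigid, then there is a problem built on it, and a run, for which the mesh is never refined and no limit point is stationary. The problem has three blocks of variables, suitable offsets and discrete values, and a semialgebraic $\mathcal C^1$ objective with compact level sets.

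It is easy to see how a contraction can stall the method. The theorem shows that expansions and shears can do so too, whereas rotations, deletions, and duplications cannot, in any combination. Tameness cannot be replaced by smoothness and strong convexity (section 5.2). We obtain no rate of convergence.

The argument also applies to simplex methods. Lagarias, Reeds, Wright, and Wright [15] prove that the Nelder–Mead simplex diameter tends to zero for strictly convex functions with bounded level sets in dimensions one and two. Gao and Han [11] obtain sufficient decrease at expansion and contraction steps for uniformly convex functions in any dimension, which leaves the possibility of an endless run of reflections. We exclude it for tame functions, and so extend the diameter theorem to every dimension in that class.

The proofs use the Marker–Steinhorn theorem [17], minimal sets from topological dynamics, and return words [10]. Lemma 4.1 is close in spirit to the uniform ergodic theorem of Adams and Nobel [2]. The triangular form in Lemma 4.8 comes from the theory of distal linear groups [7].

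Section 2 defines rules and rigidity, and section 3 states the algorithm. Section 4 contains the analysis. Section 5 gives two small examples.

## 2. Neighbor rules

### 2.1. Rigidity

**DEFINITION 2.1.** *A rule is a finite directed multigraph. Each vertex $c$, called a type, has a dimension $n_c$, and each arc from $c$ to $c'$ carries a real $n_{c'}\times n_c$ matrix. The matrix of a walk is the product of the matrices along it; the empty walk has the identity matrix.*

A problem *built on the rule* has a finite set of discrete values and $m\ge1$ blocks of continuous variables. Each discrete value $d$ assigns a type $c_i(d)$ to block $i$. Points are written $x=(x^c,d)$, where $x^c$ belongs to

$$X_d=\mathbb R^{n_{c_1(d)}}\times\cdots\times\mathbb R^{n_{c_m(d)}}.$$

The feasible set $\Omega$ restricts $x^c$ to a closed box in $X_d$ with nonempty interior and possibly infinite bounds. We minimize $f:\Omega\to\mathbb R$.

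A *move* from $d$ to $d'$ is an affine map $X_d\to X_{d'}$ that acts on each block $i$ by $z\mapsto A_iz+b_i$. Here $A_i$ is the matrix of an arc from $c_i(d)$ to $c_i(d')$; it may also be the identity if the two types agree. The offset $b_i$ is arbitrary.

The problem has a finite set $\mathcal T$ of moves. The set $\mathcal N(x)$ consists of $x$ and some or all of its feasible images under $\mathcal T$. The selection may depend on $x$, so piecewise affine neighbors are allowed. Taking $m=1$ shows that every finite family of affine neighbor maps is built on the rule formed by its own linear parts.

For a type $c$ and a subspace $E\subset\mathbb R^{n_c}$, define the semigroup

$$\Gamma(c,E)=\{P|_E:\ P\text{ is the matrix of a closed walk at }c\text{ and }P(E)=E\}.$$

**DEFINITION 2.2.** *The rule is rigid if, for every $c$ and $E$, some Euclidean norm on $E$ is preserved by all elements of $\Gamma(c,E)$.*

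We will use the following standard fact several times.

**LEMMA 2.3.** *A bounded semigroup of real matrices, all of whose eigenvalues have modulus one, preserves a Euclidean norm, and its closure is a compact group.*

*Proof.* The closure is a compact semigroup of matrices with determinant $\pm1$. A compact subsemigroup of a topological group is a group. Average any inner product over this group. □

**PROPOSITION 2.4.** *(a) A strongly connected rule with invertible matrices is rigid if and only if there are positive definite matrices $G_c$ such that $A^TG_{c'}A=G_c$ for every arc $c\to c'$ with matrix $A$.*

*(b) Suppose that the variables of each type are divided into groups, and that for every arc each output group is either zero or an orthogonal image of one input group. Then the rule is rigid.*

*Proof.* (a) Sufficiency is immediate. Conversely, fix a type $c_0$ and a Euclidean norm preserved by $\Gamma(c_0,\mathbb R^{n_{c_0}})$. Pull it back to each type $c$ along a walk from $c$ to $c_0$. Two such walks give the same norm, because both become isometries when preceded by a fixed walk from $c_0$ to $c$. Thus every arc is an isometry.

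(b) Products have the same form, so they do not increase the largest norm of a group. They are therefore bounded and have spectral radius at most one. Suppose $Pz=\lambda z$ with $\lambda\ne0$ and $z\ne0$, and let $z_i$ be a nonzero group of least norm. Then $|\lambda|\|z_i\|=\|z_j\|$ for some nonzero group $z_j$, so $|\lambda|\ge1$. Lemma 2.3 now applies to every $\Gamma(c,E)$. □

### 2.2. An illustrative application

In the thermal insulation problem of [4], [14], a neighbor changes an insulator, removes a shield, or adds one. Rigidity depends on how the continuous variables accompany these changes.

By Proposition 2.4(b), one may freely combine deleting, duplicating, and reordering layers, inserting a layer with default values, and clipping variables to their bounds. Rigidity is unaffected by a change of basis in each type. One may therefore also rescale a thickness by an arbitrary ratio of densities, so that a layer keeps its mass when its material changes.

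In contrast, splitting a layer in half and then merging one half with the next layer gives

$$(a,b)\mapsto(a/2,\,a/2,\,b)\mapsto(a/2,\,a/2+b).$$

This closed walk has the eigenvalue $1/2$, so a rule containing it is not rigid.

### 2.3. Tame functions

An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^n$ that contains the semialgebraic sets and is closed under Boolean operations, products, and projections. Its members in $\mathbb R$ must be finite unions of points and intervals. We fix one such structure and call its sets *tame*. A function is tame if its graph is.

One structure contains all functions assembled from semialgebraic functions, exponentials, logarithms, and analytic functions restricted to compact boxes [9]. See [13] for the role of these functions in optimization. We need two facts.

**(T1)** Every tame set is a finite union of locally closed sets [8, Chapter 3].

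**(T2)** Let $Z\subset\mathbb R^p\times\mathbb R^q$ be tame, let $(a_N)$ be any sequence in $\mathbb R^q$, and let $\mathcal U$ be an ultrafilter on the positive integers. Then the following set is tame:

$$\big\{z\in\mathbb R^p:\ \{N:(z,a_N)\in Z\}\in\mathcal U\big\}.$$

Indeed, the Marker–Steinhorn theorem [17] says that a set definable in an elementary extension of an o-minimal structure on $\mathbb R$ meets $\mathbb R^p$ in a tame set. Fact (T2) is the case of an ultrapower.

## 3. The pattern search method

### 3.1. The mesh and the poll set

For each discrete value $d$, fix a lattice $\Lambda_d\subset X_d$ and finitely many finite positive spanning sets contained in it. To *poll around* $y=(y^c,d)$ at iteration $k$ is to choose one of these sets $B$ and examine the feasible points $(y^c+\Delta_kb,d)$, $b\in B$. When $y^c$ is within a fixed tolerance of the boundary of its box, $B$ must consist of positive multiples of the coordinate vectors and their negatives.

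Fix $\xi>0$. An *extended poll* starts at a neighbor $y$ with $f(y)\le f(x_k)+\xi$. It repeatedly polls around its current point and passes to a better one. It ends when it finds a point acceptable as the next iterate, or at an *endpoint* around which polling gives no improvement.

### 3.2. The GMVP algorithm

Let $x_0\in\Omega$, $\Delta_0>0$, $\tau>1$, and an integer $r_{\max}\ge1$ be given. Iteration $k$ is as follows.

1. **SEARCH step.** Examine finitely many feasible points $T(x_k)+\Delta_kv$, where $T$ is the identity or belongs to $\mathcal T$, and $v$ lies in the lattice of the resulting discrete value.
2. **POLL step.** If the search finds no improvement, poll around $x_k$, examine $\mathcal N(x_k)$, and perform the extended polls. The order is free, and the step may stop once it improves on $x_k$.
3. **Successful iteration.** If a point with value less than $f(x_k)$ was found, take one as $x_{k+1}$. Set $\Delta_{k+1}=\tau^r\Delta_k$ for an integer $0\le r\le r_{\max}$.
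4. **Unsuccessful iteration.** Otherwise set $x_{k+1}=x_k$ and $\Delta_{k+1}=\tau^{-r}\Delta_k$ for an integer $1\le r\le r_{\max}$.

This is the algorithm of [4], with neighbors allowed to leave the mesh. A search that changes the discrete value counts as a move, so its linear part must be included in the rule. A *run* is any sequence of iterates that these steps permit.

Each result below states which of the following assumptions it uses.

- **(A1)** The set $L=\{x\in\Omega:f(x)\le f(x_0)+\xi\}$ is compact.
- **(A2)** For each $d$, the function $f(\cdot,d)$ is tame.
- **(A3)** The function $f$ is continuously differentiable in $x^c$ on a neighborhood of $L$.
- **(A4)** If $x_k\to\hat x$ and $\hat y\in\mathcal N(\hat x)$, then there are $y_k\in\mathcal N(x_k)$ with $y_k\to\hat y$.

Under (A1) every extended poll is finite, since it visits distinct points in a bounded part of a translated lattice.

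## 4. Proof of the characterization

We first bound the length of descending paths for rigid rules and deduce convergence. We then construct a failure for every other rule.

### 4.1. Descending paths

The first lemma takes the place of counting lattice points.

**LEMMA 4.1.** *Let $S\subset GL(p,\mathbb R)$ be finite, let $\mathcal K\subset GL(p,\mathbb R)$ be compact, and let $F:\mathbb R^{p\times p}\times\mathbb R^q\to\mathbb R$ be tame. There is a bound on the length of all sequences $g_0,\dots,g_\ell$ in $\mathcal K$ that satisfy, for some $a\in\mathbb R^q$,*

$$g_{j+1}g_j^{-1}\in S\quad\text{and}\quad F(g_{j+1},a)<F(g_j,a)\qquad(0\le j<\ell). \tag{4.1}$$

*Proof.* Suppose there is no bound. Call a finite word over $S$ *realized* if it is the word of ratios $g_{j+1}g_j^{-1}$ of such a sequence. Every factor (contiguous subword) of a realized word is realized.

Let $\Sigma\subset\mathcal K^{\mathbb Z}$ consist of the sequences whose ratios lie in $S$ and form a word with all finite factors realized. Since $S$ is finite, $\Sigma$ is closed and hence compact. It is invariant under the shift. It is nonempty, as one sees by centering longer and longer sequences satisfying (4.1) and passing to a coordinatewise limit.

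Choose a minimal nonempty closed invariant subset $\Sigma_0\subset\Sigma$ and a point $(g_j)\in\Sigma_0$. Its forward and backward limit sets are nonempty, closed, and invariant, so both equal $\Sigma_0$. Let $Y$ be the projection of $\Sigma_0$ on coordinate zero. Then

$$\{g_j:j>0\}\ \text{ and }\ \{g_j:j\le0\}\ \text{ are both dense in }Y. \tag{4.2}$$

For each $N$, the word of $g_{-N},\dots,g_N$ is realized by a sequence $g'_{-N},\dots,g'_N$ and a parameter $a_N$. The two sequences have the same ratios, so $g'_j=g_jh_N$ with $h_N=g_0^{-1}g'_0$. Put $t_N=F(g_0h_N,a_N)$. For $|j|\le N$ we then have $F(g_jh_N,a_N)<t_N$ exactly when $j>0$.

Apply (T2) to the tame set $\{(g,h,a,t):F(gh,a)<t\}$, the parameters $(h_N,a_N,t_N)$, and a nonprincipal ultrafilter. This gives a tame set $C$ such that

$$g_j\in C\quad\text{if and only if}\quad j>0. \tag{4.3}$$

By (T1), $C$ is a finite union of locally closed sets $C_i$. By (4.2) and (4.3), the closures of the sets $C_i\cap Y$ cover $Y$, so one of them has nonempty interior in $Y$. The corresponding set $C_i\cap Y$ is open and dense in its closure. It therefore contains a nonempty open subset of $Y$. By (4.2), that subset contains some $g_j$ with $j\le0$, contrary to (4.3). □

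Singular moves are handled by showing that long paths return repeatedly to an affine subspace on which no rank is lost.

**THEOREM 4.2.** *Suppose that the rule is rigid and that (A2) holds. Fix a finite set of moves and a bounded set $\Omega'\subset\Omega$. There is a bound on the length of all paths in $\Omega'$ that use these moves and strictly decrease $f$ at each step.*

*Proof.* Suppose there is no bound, and call a word of moves realized if it belongs to such a path. As above, the two-sided infinite words with all finite factors realized form a nonempty compact shift-invariant set. Choose a word $w$ in a minimal subset. By minimality, every factor of $w$ recurs with bounded gaps.

For a factor $u$, let $T_u$ be the composition of its moves. Choose a nonempty factor $u$ for which the linear part of $T_u$ has least rank. Let $H\subset X_d$ be the image of $T_u$, and let $E$ be the linear space parallel to $H$.

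Starting from one occurrence of $u$, cut $w$ at the end of each later occurrence. This gives words $v_0,v_1,\dots$, of which only finitely many are distinct. Each $uv_j$ is a factor of $w$ that ends with $u$. Hence

$$T_{v_j}(H)=\operatorname{im}T_{uv_j}\subset H,$$

and the choice of $u$ forces equality.

The linear part of $T_{v_j}$ is block diagonal, and its $i$th block is the matrix of a closed walk at $c_i(d)$. Since the linear part maps $E$ onto $E$, its $i$th block maps the projection $E_i$ of $E$ onto $E_i$. Rigidity supplies a Euclidean norm on each $E_i$ preserved by all these blocks. Summing the squares of these norms gives a Euclidean norm on $E$ for which every $T_{v_j}$ is an isometry of $H$.

For every $\ell$, the word $uv_0\cdots v_{\ell-1}$ is realized. The points reached after $u,uv_0,uv_0v_1,\dots$ lie in $H\cap\Omega'$ and have strictly decreasing values. They can be written $g_j(a)$, where $a$ is the first of them, $g_0$ is the identity, and $g_{j+1}=T_{v_j}\circ g_j$ on $H$.

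An isometry that sends a point of a fixed bounded set into that set belongs to a fixed compact set of isometries. Represent the isometries of $H$ by matrices in homogeneous coordinates. Lemma 4.1, applied to $F(g,a)=f(g(a),d)$ extended by zero where it is undefined, now bounds $\ell$. This is a contradiction. □

### 4.2. Behavior of the mesh size and limit points

**THEOREM 4.3.** *If the rule is rigid and (A1) and (A2) hold, then every run satisfies $\liminf_{k\to\infty}\Delta_k=0$.*

*Proof.* Suppose that $\Delta_k\ge\delta>0$ for all $k$. Every successful iteration, including one that ends in an extended poll, has the form

$$x_{k+1}=T(x_k)+\Delta_kv,$$

where $T$ is the identity or belongs to $\mathcal T$, and $v$ is a lattice vector.

The vectors $\Delta_kv$ are bounded, since the iterates lie in $L$ and $\mathcal T$ is finite. When $v\ne0$, this bounds both $v$ and $\Delta_k$. Also, $\Delta_k/\Delta_0$ is an integer power of $\tau$. Thus $\Delta_kv$ takes finitely many values.

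Adding these values to the offsets produces a finite set of moves built on the same rule. By Theorem 4.2, only finitely many iterations are successful. Then $\Delta_k\to0$, a contradiction. □

The passage to optimality conditions is that of [4]; we include it for completeness. Write $\nabla^c$ for the gradient in the continuous variables. Call $p=(p^c,d)$ *stationary* if $(x^c-p^c)^T\nabla^cf(p)\ge0$ for every feasible $(x^c,d)$.

**THEOREM 4.4.** *If the rule is rigid and (A1)–(A3) hold, then every run has a stationary limit point $\hat x$. If (A4) also holds, then $\hat x$ can be chosen so that every $\hat y\in\mathcal N(\hat x)$ satisfies the following:*

*(i) $f(\hat x)\le f(\hat y)$;*

*(ii) if $f(\hat y)<f(\hat x)+\xi$, there is a stationary point $\hat z$, with the same discrete value as $\hat y$, such that $f(\hat x)\le f(\hat z)\le f(\hat y)$.*

*Proof.* The mesh size decreases only at unsuccessful iterations, and by a bounded factor. Theorem 4.3 and (A1) therefore give a subsequence of unsuccessful iterations along which $\Delta_k\to0$ and $x_k\to\hat x$.

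Consider points $p_k\to p$ in $L$, along a further subsequence, around which polling gives no improvement. We may assume that they share a discrete value and a positive spanning set $B$. If $b\in B$ is a feasible direction at $p$, then $p_k+\Delta_kb$ is feasible for large $k$. On the boundary this follows from the use of coordinate directions. The mean value theorem gives $b^T\nabla^cf(p)\ge0$. These directions generate the cone of feasible directions, so $p$ is stationary. In particular, $\hat x$ is stationary.

Under (A4), choose $y_k\in\mathcal N(x_k)$ tending to $\hat y$. The inequalities $f(x_k)\le f(y_k)$ give (i). In case (ii), an extended poll starts at $y_k$ for all large $k$ in the subsequence. Its endpoint $z_k\in L$ satisfies $f(x_k)\le f(z_k)\le f(y_k)$. Any limit point of the $z_k$ serves as $\hat z$. □

This also identifies which moves need a safeguard in a general rule.

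**COROLLARY 4.5.** *Mark a set of arcs whose deletion leaves a rigid rule. Let $\sigma:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\sigma(t)\to0$ as $t\to0$. Accept a point obtained through a marked arc only if its value is less than $f(x_k)-\sigma(\Delta_k)$. Under (A1)–(A4), the conclusions of Theorems 4.3 and 4.4 hold.*

*Proof.* If $\Delta_k\ge\delta$ for all $k$, only finitely many successful iterations use marked arcs, because $f$ is bounded below on $L$. The proof of Theorem 4.3 applies after the last of them. In the proof of Theorem 4.4, the lower bounds on $f(y_k)$ and $f(z_k)$ change by $\sigma(\Delta_k)$, which tends to zero. □

For example, suppose that the changes of insulator in section 2.2 form a rigid rule. It then suffices to mark the arcs that add a shield, since no remaining closed walk can remove one.

### 4.3. Rules that are not rigid

Fix a type $c$ and a subspace $E$ such that $\Gamma=\Gamma(c,E)$ preserves no Euclidean norm. It is convenient to describe counterexamples as small programs.

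A *program* has two registers $z_1,z_2\in E$, finitely many labels, and finitely many instructions. An instruction leads from one given label to another, possibly the same, and performs

$$(z_1,z_2)\mapsto(P_1z_1+b_1,\ P_2z_2+b_2),\qquad P_i\in\Gamma,\quad b_i\in E.$$

The program *descends forever* if there are polynomials $F_l$ on $E^2$, one for each label $l$, and an infinite bounded execution along which their values strictly decrease.

**LEMMA 4.6.** *If some program descends forever, then there is an unconstrained problem built on the rule, with three blocks and a semialgebraic objective, that satisfies (A1)–(A4) and has a run with constant mesh size and no stationary limit point.*

*Proof.* Place the registers in two blocks of type $c$. Spell out each instruction $I$, from label $l$ to label $l'$, as $\ell$ moves. First follow a closed walk representing $P_1$ in the first block, then one representing $P_2$ in the second, and finally add the offsets. The discrete values are the labels and the intermediate stages $(I,i)$, $0<i<\ell$.

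For $0<i<\ell$, the composition of the first $i$ moves is linear. It is injective on $E^2$, since $P_1$ and $P_2$ are. Choose a linear left inverse $J_{I,i}$ with values in $E^2$, and define

$$\varphi(x^c,(I,i))=\Big(1-\frac i\ell\Big)F_l(z)+\frac i\ell\,F_{l'}(I(z)),\qquad z=J_{I,i}x^c.$$

At a label $l$, let $\varphi$ be any polynomial extension of $F_l$. The execution becomes a bounded infinite path of moves along which $\varphi$ strictly decreases.

Add a third block $z_3$ of type $c$, initially zero and unchanged by every move. Choose $a\ne0$ in that block and put

$$f=\varphi+\|z_3-a\|^2+\max\{0,\|x^c\|^2-M^2\}^q.$$

Here $M$ exceeds the norms of all points on the path, and the integer $q\ge2$ is large enough to make $f$ coercive. Let $\mathcal N(x)$ contain $x$ and all its images under the moves. Then (A1)–(A4) hold.

Consider the run that omits the search, examines the next point of the path first, and never expands the mesh. Every iteration is successful. The gradient with respect to $z_3$ equals $-2a$ at every iterate and every limit point. □

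The hardest case requires steering a register accurately with finitely many offsets.

**LEMMA 4.7.** *Let $U$ be a finite-dimensional Euclidean space and let $\eta>0$. There is a finite set $D\subset U$ with the following property. For every $N\ge1$ and $w\in U$ with $\|w\|\le5$, there are $d_1,\dots,d_N\in D$ such that*

$$\|d_1+\cdots+d_N-w\|\le\eta/N,$$

*and the partial sums are bounded independently of $N$ and $w$.*

*Proof.* By working coordinatewise and reducing $\eta$, we may assume $U=\mathbb R$. Fix an integer $B\ge6/\eta$. Consecutive denominators of the continued fraction convergents of $\sqrt2$ have ratio less than three. Hence there is a reduced fraction $p/q$ with $BN/3<q\le BN$ and $|\sqrt2-p/q|<q^{-2}$.

For $0\le b<q$, the numbers $bp/q$ cover all multiples of $1/q$ modulo one. Thus there are integers $a,b$ with $0\le b<q$ and

$$|a+b\sqrt2-w|\le2/q\le\eta/N.$$

For $0\le j<N$, let $s_j$ be the fractional part of $\min\{jB,b\}\sqrt2$. Set $s_N=a+b\sqrt2$. Then $s_0=0$ and $|s_j|\le7$. Every difference $s_j-s_{j-1}$ belongs to the finite set

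$$D=\{a'+b'\sqrt2:\ a',b'\in\mathbb Z,\ 0\le b'\le B\}\cap[-8,8].\qquad\square$$

**LEMMA 4.8.** *Some program descends forever.*

*Proof.* By Lemma 2.3, one of the following three cases occurs. In the first two, we work on a real invariant line or plane of an element $P\in\Gamma$. We identify it with $\mathbb R$ or $\mathbb C$ so that $P$ is multiplication by an eigenvalue $\lambda\ne0$. Polynomials on this subspace are extended to $E$ in any way.

*Case 1: some eigenvalue satisfies $|\lambda|<1$.* Start with $z_1=1$, repeat $z_1\mapsto\lambda z_1$, and use $F=|z_1|^2$.

*Case 2: some eigenvalue satisfies $|\lambda|>1$.* Replace $P$ by a power so that $|\lambda|\ge8$. For $i\ge1$, set

$$w_i=\sum_{j\ge0}\lambda^{-(i+(i+2)+\cdots+(i+2j))}.$$

Then $|w_i|\le1/7$ and $\lambda^iw_i=1+w_{i+2}$. Consequently

$$\tfrac67|\lambda|^{-i}\le|w_i|\le\tfrac87|\lambda|^{-i},\qquad 0<|w_{i+1}|\le\tfrac16|w_i|.$$

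Use two labels to record which register is active. With $u$ the active register and $v$ the other, let $F=|v|^2(2-|u|^2)$. One instruction multiplies $u$ by $\lambda$. Another subtracts $1$ from $u$ and exchanges the roles of the registers.

Phase $i$ starts with $(u,v)=(w_i,w_{i+1})$. Apply the first instruction $i$ times. Each application strictly decreases $F$. At the end $|u|\le8/7$, so $F>|w_{i+1}|^2/2$. The second instruction then starts phase $i+1$ with

$$F\le2|w_{i+2}|^2<|w_{i+1}|^2/2.$$

The execution is bounded and descends forever.

*Case 3: all eigenvalues have modulus one, and $\Gamma$ is unbounded.* We will make one register drift slowly while the other is prepared for a still slower drift.

*A triangular form.* Let $W$ be the set of vectors with bounded $\Gamma$-orbit. It is a proper invariant subspace of $E$, and $\Gamma$ is bounded on it. Choose an invariant subspace $U\supsetneq W$ of least dimension, so that the action on $U/W$ is irreducible.

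This action is bounded as well. Indeed, its real linear span is an algebra acting faithfully and irreducibly, and so is simple by Wedderburn's theorem. The kernel of the form $\operatorname{tr}(XY)$ is an ideal not containing the identity, so it is zero. Choose a basis $Y_i$ of the algebra from the semigroup. The linear map $X\mapsto(\operatorname{tr}(XY_i))_i$ is injective. It is bounded on the semigroup because all eigenvalues have modulus one. This proves boundedness.

By Lemma 2.3, both $W$ and $U/W$ have invariant Euclidean norms. After choosing a complement of $W$ in $U$, we may write

$$P(x,y)=(Q_Px+C_Py,\ R_Py),$$

where $Q_P$ and $R_P$ are orthogonal. The matrices $C_P$ are unbounded, since $U\ne W$. The closure $\mathcal G$ of the set of pairs $(Q_P,R_P)$ is a compact group.

*A drift that can always be continued.* Put $B_P=Q_P^TC_P$. Direct multiplication gives

$$B_{P'P}=B_P+Q_P^TB_{P'}R_P. \tag{4.4}$$

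Let $\mathcal O$ be the closed convex hull of the $B_P$. It is unbounded, so its recession cone contains some $X\ne0$. By (4.4), the affine map $Y\mapsto B_P+Q_P^TYR_P$ sends $\mathcal O$ into itself. Its linear part therefore sends the recession cone into itself. Since that cone is closed and $\mathcal G$ is a group, it contains $QXR^T$ for every $(Q,R)\in\mathcal G$.

Choose unit vectors $x_*,y_*$ with $x_*^TXy_*>0$, and define the compact $\mathcal G$-invariant set

$$Z=\{(Qx_*,Ry_*):(Q,R)\in\mathcal G\}.$$

For $(x,y)=(Qx_*,Ry_*)$, the functional $Y\mapsto x^TYy$ is positive on the recession direction $QXR^T$. It is thus unbounded above on $\mathcal O$, and so positive at some $B_P$. Compactness gives a finite set $\Gamma_0\subset\Gamma$ and $0<\rho\le1/2$ such that

$$\operatorname{dist}((x,y),Z)\le\rho\quad\Longrightarrow\quad x^TB_Py>0\ \text{ for some }P\in\Gamma_0. \tag{4.5}$$

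Let $\beta=\max_{P\in\Gamma_0}\|C_P\|$. For $0<\varepsilon\le\min\{1,\rho/(4\beta)\}$, put

$$N(\varepsilon)=\Big\lfloor\frac{\rho}{4\beta\varepsilon}\Big\rfloor\ge\frac{\rho}{8\beta\varepsilon}.$$

Call a register *$\varepsilon$-ready* if it equals $(x,\varepsilon y)$ with $\|(x,y)-(x_*,y_*)\|\le\rho/2$.

Suppose that $(x,y)$ is within $\rho$ of $Z$, and apply the element $P$ given by (4.5) to $(x,\varepsilon y)$. The result is $(x',\varepsilon y')$ with $\|y'\|=\|y\|$ and

$$\|x'\|^2=\|x\|^2+2\varepsilon x^TB_Py+\varepsilon^2\|C_Py\|^2>\|x\|^2.$$

The distance from $(x',y')$ to $Z$ exceeds that of $(x,y)$ by at most $2\beta\varepsilon$. Hence an $\varepsilon$-ready register can make $N(\varepsilon)$ such steps, and throughout them $\|x\|,\|y\|\in[1/2,3/2]$. The polynomial

$$G(u,v)=\|v\|^2(4-\|u\|^2),$$

evaluated at the register $(u,v)=(x,\varepsilon y)$, strictly decreases at each step and satisfies

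$$\varepsilon^2/4\le G\le9\varepsilon^2. \tag{4.6}$$

*The program.* Take $D\subset U$ from Lemma 4.7 with $\eta=\rho^2/(160\beta)$. Two labels record which register is active, and $F$ is $G$ evaluated at that register, extended polynomially to $E$. There are two kinds of instruction. The first applies some $P\in\Gamma_0$ to the active register and adds some element of $D$ to the other. The second exchanges their roles.

A phase starts with the active register $\varepsilon$-ready and the other in $U$ with norm at most $3$. Put $\varepsilon'=\varepsilon/10$ and perform the $N(\varepsilon)$ steps above. During these steps, Lemma 4.7 steers the other register to within

$$\frac{\eta}{N(\varepsilon)}\le\frac{\rho\varepsilon}{20}=\frac{\rho\varepsilon'}2$$

of $(x_*,\varepsilon'y_*)$. That register is then $\varepsilon'$-ready.

Exchange the roles. By (4.6), $F$ strictly decreases, since $9(\varepsilon')^2<\varepsilon^2/4$. The formerly active register has norm at most $3$, so the next phase can start with $\varepsilon'$. Both registers remain bounded, and the program descends forever. □

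We can now state the main result.

**THEOREM 4.9.** *For any rule, the following statements are equivalent.*

*(a) The rule is rigid.*

*(b) For every problem built on the rule that satisfies (A1) and (A2), every run has $\liminf_{k\to\infty}\Delta_k=0$.*

*(c) For every problem built on the rule that satisfies (A1)–(A3), every run has a stationary limit point.*

*If (a) fails, then (b) and (c) fail on an unconstrained semialgebraic problem with three blocks that satisfies (A1)–(A4).*

*Proof.* Theorems 4.3 and 4.4 show that (a) implies (b) and (c). Lemmas 4.8 and 4.6 prove the last assertion, and hence both converses. □

### 4.4. A consequence for simplex methods

Consider the Nelder–Mead method with the standard coefficients, as specified in [15]. Let $w$ be the worst vertex, $c$ the centroid of the others, and $r=2c-w$. An iteration that is not a shrink replaces $w$ by a strictly better point $c+t(c-w)$, where $t\in\{1,2,\frac12,-\frac12\}$. We call $t=1$ a reflection. The choice $t=\frac12$ requires $f(r)<f(w)$, and $t=2$ requires $f(3c-2w)<f(r)<f(w)$.

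**THEOREM 4.10.** *Let $f:\mathbb R^n\to\mathbb R$ be tame with bounded level sets, and let the initial simplex be nondegenerate. Every run of consecutive reflections is finite. If $f$ is also strictly convex, then the simplex diameter tends to zero.*

*Proof.* All iterations preserve nondegeneracy. At the start of a run of reflections, choose a Euclidean structure in which the simplex, with vertices $v_0,\dots,v_n$, is regular. The subsequent simplices are its images under isometries $g_j$ with $g_{j+1}=g_js_j$, where $s_j$ is the mirror reflection in one of its facets. Their vertices stay in a bounded level set, so the $g_j$ stay in a compact set. Lemma 4.1, applied to $h_j=g_j^{-1}$ and $F(h)=\sum_if(h^{-1}v_i)$, shows that the run is finite.

Now let $f$ be strictly convex. No shrink occurs [15, Lemma 3.5], so there are infinitely many iterations with $t\ne1$. We show that the diameter tends to zero along them; this is the observation of Gao and Han [11], in a compactness form.

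Take any subsequence of these iterations on which $t$ is constant and the ordered vertices converge. Use $w,c,r$ for the limits. The sum of the vertex values is decreasing and bounded below, so the limit $p=c+t(c-w)$ satisfies $f(p)=f(w)$. Also $f(c)\le f(w)$.

- If $t=-\frac12$, then $p$ is the midpoint of $c$ and $w$.
- If $t=\frac12$, then $p$ is the midpoint of $c$ and $r$, and $f(r)\le f(w)$.
- If $t=2$, then the collinear points $w,r,p$ have equal values.

In each case strict convexity forces $c=w$. Then $f(c)$ is the largest vertex value, so all the limit vertices coincide. This proves the claim.

An iteration with $t\ne1$ multiplies the diameter by at most $3$. During a run of reflections, each simplex contains a translate of one fixed ellipsoid and lies in a translate of $n$ times that ellipsoid. The run therefore multiplies the diameter by at most $n$. Hence the whole sequence of diameters tends to zero. □

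Theorem 4.10 does not assert that the simplices approach a minimizer.

## 5. Examples

The first example shows a natural rule that is not rigid and for which every run fails. The second shows the need for (A2).

### 5.1. Relocating a shield

Consider two shields with temperatures $(T_1,T_2)\in[0,1]^2$, between surfaces at temperatures $0$ and $1$. A neighbor removes one shield and reinserts it at the mean of the adjacent temperatures. In terms of $e=(T_1-\frac13,T_2-\frac23)$, the two moves are

$$e\mapsto(e_2/2,\ e_2),\qquad e\mapsto(e_1,\ e_1/2).$$

Their product has the eigenvalue $1/4$.

Use the lattice $\mathbb Z^2$ and any $\Delta_0>0$. With $\delta=\min\{\Delta_0,1\}/10$, start from $e=(\delta,\delta)$ and minimize

$$f=(e_1+\delta)^2+(e_2+\delta)^2.$$

Both moves preserve the square $(0,\delta]^2$, on which $f\le8\delta^2$. While $\Delta_k\ge\Delta_0$, adding a nonzero mesh vector to a point of this square gives $f\ge64\delta^2$. Thus only neighbors can be accepted.

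At every point of the square, $e_1>e_2/2$ or $e_2>e_1/2$, so some neighbor is better. Every iteration is therefore successful. The two moves alternate, and $e\to0$, where the gradient is $(2\delta,2\delta)$. All of (A1)–(A4) hold, and the outcome does not depend on the search, the polling order, or $\xi$.

### 5.2. A rigid rule with a smooth convex objective

Let $x^c=(u,v)\in\mathbb C^2$. A neighbor rotates either $u$ or $v$ by one radian. This rule is rigid.

Start from $(-1,-1)$. In phase $j=1,2,\dots$, rotate $u$ if $j$ is odd and $v$ if $j$ is even. Make at least one rotation, and continue until that coordinate is within $1/j$ of $1$. Since $\pi$ is irrational, each phase ends, the visited points $p_0,p_1,\dots$ are distinct, and none has a coordinate equal to $1$. Every accumulation point does have such a coordinate, so each $p_k$ is isolated from the others.

Choose smooth compactly supported functions $\psi_k$ with $\psi_k(p_k)=1$ and $\psi_k(p_j)=0$ for $j\ne k$. Choose positive $\epsilon_k$ decreasing so rapidly that $\sum_k\epsilon_k\psi_k$ is smooth, with gradient and Hessian of norm at most $1$. Then

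$$f(u,v)=|u|^2+|v|^2+\sum_k\epsilon_k\psi_k(u,v)$$

is smooth and strongly convex, and $f(p_k)=2+\epsilon_k$.

The run that always examines $p_{k+1}$ first never refines its mesh. At each of its limit points, the gradient has norm at least $2\sqrt2-1$. Assumptions (A1), (A3), and (A4) hold, so tameness cannot be omitted from Theorem 4.9.
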